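\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ts}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Thresholds for Wasserstein superefficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study whether the inverse Wasserstein information matrix (WIM) bounds the asymptotic Wasserstein covariance of biased estimators at almost every parameter. We consider regular models on bounded parameter sets, and monotone convergence rates $\delta_n$ no faster than $n^{-1/2}$. The bound holds almost everywhere, as an upper limit, for all locally Lipschitz estimators of rate $\delta_n$ if and only if $\sum_n n^{-3/2}\delta_n^{-1}\sqrt{\log(\sqrt n\,\delta_n)}$ diverges. When the series converges, an online estimator has Wasserstein covariance $o(1/n)$ almost everywhere. The critical rate is $n^{-1/2}\log n\,(\log\log n)^{3/2}$. For one parameter and a uniform rate $n^{-\gamma}$, $0<\gamma<1/2$, the smallest possible Hausdorff dimension of the set where the bound holds is $2\gamma$. We also treat two models without Fisher information. In the shifted exponential family the critical rate is $n^{-1}(\log n)^2\log\log n$. In a rectified linear unit (ReLU) push-forward family, no rate enforces the bound.
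\end{abstract}

\maketitle

\section{Introduction}

The Cram\'er--Rao bound concerns unbiased estimators, whereas most estimators in use are biased. In Fisher statistics this gap is closed by a theorem of Le Cam \cite{LeCam,Bahadur}. An estimator can asymptotically beat the inverse Fisher information, as the example of Hodges shows, but only on a null set of parameters. This is one of the main reasons for calling an estimator efficient when it attains the bound.

Li and Zhao \cite{LZ} built a parallel theory on the $L^2$-Wasserstein metric. For an estimator $T_n$ based on $n$ samples, they replace the covariance by the Wasserstein covariance
\[
V_n(\theta)=\E_\theta\big[\nabla_xT_n\,\nabla_xT_n^{\ts}\big],
\]
and the Fisher information by the Wasserstein information matrix (WIM) $G_W(\theta)$. For unbiased estimators, their Wasserstein--Cram\'er--Rao inequality reads $nV_n\succeq G_W^{-1}$. They take $G_W^{-1}$ as the benchmark of asymptotic efficiency and apply it to the online Wasserstein natural gradient, whose iterates are biased in general. They also propose the WIM for models, such as ReLU push-forward families, that have no Fisher information. This raises two questions. \emph{Can a biased estimator improve on $G_W^{-1}$ on a set of positive measure? If so, how much accuracy must it give up?}

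In this paper, we answer both questions by a series test. Consider a regular model (Definition~\ref{def:reg}), and locally Lipschitz estimators with error $O_P(\delta_n)$. Here $\delta_n$ decreases to zero and $\omega_n=\sqrt n\,\delta_n\ge e$ is nondecreasing. If
\begin{equation}\label{series}
\sum_{n\ge1}\frac{\sqrt{\log\omega_n}}{n\,\omega_n}
\end{equation}
diverges, then $\limsup_n n\tr(BV_n)\ge\tr(BG_W^{-1})$ almost everywhere, for each fixed matrix $B\succeq0$. This is a Wasserstein version of Le Cam's theorem. It covers all $\sqrt n$-consistent estimators, with no assumption of asymptotic linearity, of uniformity in $\theta$, or on the derivative of the bias. If \eqref{series} converges, then an online estimator of rate $\delta_n$ has $nV_n\to0$ almost everywhere. Thus the efficiency bound of \cite{LZ} cannot be improved on a set of positive measure at the rate $n^{-1/2}\log n$, and it collapses to zero at the rate $n^{-1/2}(\log n)^{1.01}$. For one parameter and uniform polynomial rates, we also find the exact Hausdorff dimension of the smallest set on which the bound survives.

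We then turn to two models of \cite{LZ} without Fisher information. Their WIMs are finite and positive, yet in both of them a $\sqrt n$-consistent estimator has $nV_n\to0$ almost everywhere. Table~\ref{tab} lists the thresholds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|c|}
\hline
Model & $nV_n\to0$ a.e.\ is possible & Critical rate\\
\hline
Regular & iff $\sum_n\frac{\sqrt{\log(\sqrt n\,\delta_n)}}{n^{3/2}\delta_n}<\infty$ & $n^{-1/2}\log n\,(\log\log n)^{3/2}$\\
\hline
Shifted exponential & iff $\sum_n\frac{\log n}{n^2\delta_n}<\infty$ & $n^{-1}(\log n)^2\log\log n$\\
\hline
ReLU, $x=\max(z,\theta)$ & at every rate & none\\
\hline
\end{tabular}
\medskip
\caption{Thresholds for estimators of rate $\delta_n$, under the monotonicity conditions of Theorems~\ref{thm:main} and~\ref{thm:exp}. The series diverges at the critical rate, and converges once the power of $\log\log n$ is increased.}
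\label{tab}
\end{table}

Several works have developed the theory of \cite{LZ}. Amari and Matsuda \cite{AM} interpret the Wasserstein covariance as robustness against additive noise. Nishimori and Matsuda \cite{NM} study when the bound is attained. The closest work is by Garc\'ia Trillos, Jaffe and Sen \cite{GJS}, who call $V_n$ the sensitivity. They show that Hodges-type estimators can be superefficient \cite[Example 6.11]{GJS}, and they give conditions on an estimator under which the bound holds uniformly over local alternatives \cite[Theorem 6.12]{GJS}. Jaffe, Yang, Garc\'ia Trillos and Sen \cite{JYGS} determine the trade-off between variance and sensitivity. Their Corollary~3.16 extends the bound to certain biased estimators, including regular asymptotically linear ones under further assumptions. In comparison, we impose only a convergence rate and ask how large the set of superefficiency can be. To our knowledge, neither the almost everywhere bound nor its failure was known.

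Some of our tools have classical sources. The change of measure in Proposition~\ref{prop:two} is modelled on the inequalities of Chapman--Robbins \cite{CR} and Brown--Low \cite{BL}. The summation over gaps in Lemma~\ref{lem:gap} resembles the Marcinkiewicz integral \cite[Chapter I]{Stein}. Our constructions combine the idea of Hodges with Le Cam's device of discretizing a preliminary estimator; see \cite{vdV}. The form of the series test recalls Khintchine's theorem in Diophantine approximation.

Section~\ref{sec:two} fixes the setting and proves a two-point inequality. Section~\ref{sec:reg} proves the series test for regular models, and section~\ref{sec:sing} treats the exponential and ReLU families. Three proofs are placed in the appendices.

\section{Wasserstein covariance and a two-point inequality}\label{sec:two}

In this section, we define the estimators and models under study. We then bound the speed of an expectation at one parameter by the Wasserstein covariance at another.

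\subsection{Estimators and regular models}
Throughout, $\Theta\subset\R^d$ is bounded, open and convex, and $x_1,\dots,x_n\in\R^m$ are i.i.d.\ with law $p_\theta$. The symbol $|\cdot|$ denotes the Euclidean norm, the Frobenius norm or Lebesgue measure. Constants $C,c>0$ do not depend on $n$ or $\theta$, and may change from line to line.

\begin{definition}[Estimator and rate]
An \emph{estimator} is a sequence of locally Lipschitz maps $T_n\colon\R^{mn}\to\R^d$. Let $\nabla T_n$ be the $d\times mn$ Jacobian, and write
\[
V_n(\theta)=V_n[T](\theta)=\E_\theta\big[\nabla T_n\nabla T_n^{\ts}\big],\qquad
\tr(BV_n(\theta))=\E_\theta|B^{1/2}\nabla T_n|^2\in[0,\infty]
\]
for $B\succeq0$. The estimator has \emph{rate} $\delta_n$ at $\theta$ if
\[
\lim_{K\to\infty}\sup_n\Prob_\theta(|T_n-\theta|>K\delta_n)=0.
\]
It has \emph{uniform rate} $\delta_n$ if this limit is uniform in $\theta\in\Theta$. It is \emph{online} if $T_n$ is a function of $n$ and of a statistic of fixed dimension that is updated one sample at a time.
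\end{definition}

Following \cite{LZ}, the Wasserstein scores $\Phi_i(x;\theta)$ solve $-\nabla_x\cdot(p\nabla_x\Phi_i)=\partial_{\theta_i}p$, and the WIM is $G_W(\theta)_{ij}=\E_\theta[\nabla\Phi_i\cdot\nabla\Phi_j]$. For $v\in\R^d$ we put $\Phi_v=\sum_iv_i\Phi_i$.

\begin{definition}[Regular model]\label{def:reg}
A model is \emph{regular} if the following conditions hold for parameters in a neighborhood of $\overline\Theta$.
\begin{enumerate}
\item[(R1)] Each $p_\theta$ has a positive density $p(x;\theta)$ on $\R^m$, and $\theta\mapsto p_\theta$ is injective.
\item[(R2)] The scores are locally Lipschitz in $x$, their gradients are jointly measurable, and $\sup_\theta\E_\theta|\nabla\Phi_i|^4<\infty$. For $f\in C_c^\infty(\R^m)$, the map $\theta\mapsto\E_\theta f$ is $C^1$ and $\partial_{\theta_i}\E_\theta f=\E_\theta[\nabla f\cdot\nabla\Phi_i]$. The WIM is continuous and positive definite.
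\item[(R3)] There are a function $M\ge0$ and a constant $c_0>0$ such that $\sup_\theta\E_\theta e^{c_0M}<\infty$ and
$|\log p(x;\theta)-\log p(x;\theta')|\le M(x)|\theta-\theta'|$.
\end{enumerate}
\end{definition}

Condition (R2) is the weak form of the score equation, and (R3) is a strengthened form of finite Fisher information.

\subsection{Two-point inequality}

\begin{proposition}[Two-point inequality]\label{prop:two}
For a regular model there are $r,C_0>0$ with the following property. Let $v\in\R^d$, and let $f\colon\R^{mn}\to\R$ be bounded and locally Lipschitz. Set
\[
\Xi_\theta=\big(\nabla\Phi_v(x_i;\theta)\big)_{i\le n},\qquad N(\theta)=\E_\theta\big[|\nabla f|\,|\Xi_\theta|\big].
\]
If $s\ge0$ and $\theta,\theta+sv\in\Theta$, then
\begin{equation}\label{ftc}
|\E_{\theta+sv}f-\E_\theta f|\le\int_0^sN(\theta+tv)\,dt.
\end{equation}
If $\theta,\theta'\in\Theta$ and $h=|\theta-\theta'|\le r$, then
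\begin{equation}\label{two}
N(\theta')^2\le n\big(v^{\ts}G_W(\theta')v+C_0h|v|^2\big)\,e^{C_0nh^2}\,\E_\theta|\nabla f|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $f$ is a product of $C_c^\infty$ functions of the single samples. By (R2) and the product rule,
\[
\E_{\theta+sv}f-\E_\theta f=\int_0^s\E_{\theta+tv}[\nabla f\cdot\Xi_{\theta+tv}]\,dt .
\]
Linear combinations of such products approximate every function in $C_c^\infty(\R^{mn})$ in the $C^1$ norm, and $\E_\theta|\Xi_\theta|$ is bounded in $\theta$. So the identity holds on $C_c^\infty(\R^{mn})$. By mollification and dominated convergence, it holds for compactly supported Lipschitz functions. For general $f$, apply it to $\zeta_jf$, where the cutoffs $0\le\zeta_j\le1$ tend to $1$ and satisfy $|\nabla\zeta_j|\le1/j$. Since $|\nabla(\zeta_jf)|\le|\nabla f|+\|f\|_\infty/j$, letting $j\to\infty$ gives \eqref{ftc}.

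Next let $l=p(\cdot\,;\theta')/p(\cdot\,;\theta)$. By (R3), $|l-1|\le Mhe^{Mh}$. Hence, for $r$ small, both $\E_\theta(l-1)^2$ and $\E_{\theta'}(l-1)^2$ are at most $Ch^2$. Using the fourth moments in (R2), we obtain
\[
\E_\theta l^2\le e^{Ch^2},\qquad
\E_\theta\big[|\nabla\Phi_v(\cdot\,;\theta')|^2l^2\big]=\E_{\theta'}\big[|\nabla\Phi_v(\cdot\,;\theta')|^2l\big]\le v^{\ts}G_W(\theta')v+Ch|v|^2 .
\]
Now $N(\theta')=\E_\theta[|\nabla f|\,|\Xi_{\theta'}|\prod_il(x_i)]$. The Cauchy--Schwarz inequality and independence give
\[
N(\theta')^2\le\E_\theta|\nabla f|^2\cdot n\,\E_\theta\big[|\nabla\Phi_v(\cdot\,;\theta')|^2l^2\big]\,(\E_\theta l^2)^{n-1},
\]
which proves \eqref{two}.
\end{proof}

The convergence rate enters only through the next observation.

\begin{lemma}[Clipping]\label{lem:clip}
Let $K,\eta,\Delta>0$, $L=K/\eta$ and $s\le s'\le s+L\Delta$. Let $U$ be a real locally Lipschitz statistic. Suppose that two laws $\Prob,\Prob'$ satisfy $\Prob(|U-s|>K\Delta)\le\eta$ and $\Prob'(|U-s'|>K\Delta)\le\eta$. Then $f=\max(s,\min(U,s'))$ satisfies $|\nabla f|\le|\nabla U|$ a.e., and
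\[
s'-s-4\eta L\Delta\le\E'f-\E f\le L\Delta .
\]
\end{lemma}

\begin{proof}
We have $s\le f\le s'$ and $\E f\le s+K\Delta+\eta L\Delta=s+2\eta L\Delta$. Likewise $\E'f\ge s'-2\eta L\Delta$. The gradient bound holds because clipping is $1$-Lipschitz.
\end{proof}

\section{Wasserstein superefficiency in regular models}\label{sec:reg}

In this section, we state and prove the series test. We then measure the set where the bound survives, and give analytic examples.

\subsection{The series test}
We call a rate \emph{admissible} if $\delta_n$ is nonincreasing and tends to zero, while $\omega_n=\sqrt n\,\delta_n$ is nondecreasing and at least $e$. Multiplying $\delta_n$ by a constant, or changing finitely many terms, does not change the class of estimators of that rate. So $n^{-1/2}$ is covered.

\begin{theorem}[Series test]\label{thm:main}
Consider a regular model and an admissible rate $\delta_n$.
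\begin{enumerate}
\item Suppose that \eqref{series} diverges. Let $T$ have rate $\delta_n$ at almost every $\theta$, and fix $B\succeq0$. Then
\[
\limsup_{n\to\infty}\,n\tr(BV_n(\theta))\ge\tr(BG_W(\theta)^{-1})\qquad\text{for almost every }\theta\in\Theta .
\]
\item Suppose that \eqref{series} converges.
\begin{enumerate}
\item There is an online estimator $T$ with $\sup_\theta\E_\theta|T_n-\theta|^4=O(\delta_n^4)$ such that $nV_n(\theta)\to0$ for almost every $\theta\in\Theta$.
\item Let $\epsilon>0$, and let $S$ be an estimator with
\begin{equation}\label{base}
\sup_\theta\E_\theta|S_n-\theta|^4=O(\delta_n^4),\qquad\sup_\theta\E_\theta|\nabla S_n|^4=O(n^{-2}).
\end{equation}
There are a closed set $\Gamma$ with $|\Theta\setminus\Gamma|<\epsilon$ and an estimator $T$ of uniform rate $\delta_n$ such that
\[
nV_n[T]\to0\ \text{ on }\Theta\cap\Gamma,\qquad n\big(V_n[T]-V_n[S]\big)\to0\ \text{ on }\Theta\setminus\Gamma .
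\]
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
In case (1), take $B=aa^{\ts}$ with $a$ rational. It follows that, at almost every $\theta$ where $nV_n$ converges, its limit is $\succeq G_W^{-1}$. In case (2b), if $nV_n[S]\to G_W^{-1}$ on $\Theta$, then $T$ is superefficient in the strict sense: its limiting Wasserstein covariance is nowhere worse than the bound, and it is zero on a set of nearly full measure. This does not conflict with Le Cam's theorem, since $V_n$ does not charge for bias.
\end{remark}

We work along the sample sizes $4^k$, $k\ge0$. Put
\[
\Delta_k=\delta_{4^k},\qquad\Omega_k=\omega_{4^k}=2^k\Delta_k,\qquad
\alpha_k=\frac{\sqrt{\log\Omega_k}}{\Omega_k},\qquad\ell_k=\alpha_k\Delta_k=2^{-k}\sqrt{\log\Omega_k}.
\]
Admissibility gives $e\le\Omega_k\le\Omega_{k+1}\le2\Omega_k$. Hence $\Delta_k/2\le\Delta_{k+1}\le\Delta_k$, and
\begin{equation}\label{ell}
\ell_{k+1}\le\tfrac12\sqrt{1+\log2}\;\ell_k\le\tfrac23\ell_k .
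\end{equation}
The function $\sqrt{\log\omega}/\omega$ decreases on $[e,\infty)$. So \eqref{series} diverges if and only if $\sum_k\alpha_k=\infty$.

The scales have the following meaning. An estimator of rate $\Delta_k$ must rise across every interval of parameters much longer than $\Delta_k$. If it rises too slowly on a set $A$, it must catch up in the gaps of $A$. By \eqref{two}, one gap can hide a rise of order $\Delta_k$ only if its length is at least of order $\ell_k$. The next lemma shows that gaps of finite total length cannot do this at all scales.

\begin{lemma}[Summation over gaps]\label{lem:gap}
Let $C_1\ge1$, and let $g_i>0$ satisfy $\sum_ig_i\le D$. Define
\[
R_k=\sum_i\min\big(\Delta_k,\ g_i\,e^{C_14^kg_i^2}\big),\qquad
\overline R_J=\frac{\sum_{k\le J}\alpha_kR_k}{\sum_{k\le J}\alpha_k}.
\]
If $\sum_k\alpha_k=\infty$, then $\overline R_J\to0$. Moreover $\overline R_J\le CD$, where $C$ depends only on $C_1$ and $\alpha_0$.
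\end{lemma}

\begin{proof}
The terms with $g_i\le2^{-k}$ contribute at most $e^{C_1}\sum_{g_i\le2^{-k}}g_i$ to $R_k$. This is at most $e^{C_1}D$ and tends to zero as $k\to\infty$. It therefore suffices to show, for each $g>0$ and with $u_k=2^kg$, that
\begin{equation}\label{onegap}
\sum_{k:\,u_k>1}\alpha_k\min\big(\Delta_k,\ g\,e^{C_1u_k^2}\big)\le\big(1+6\sqrt{C_1}\big)g .
\end{equation}
If $4C_1u_k^2\le\log\Omega_k$, then $\alpha_k\le\Omega_k^{-1/2}\le e^{-2C_1u_k^2}$, so the $k$-th term is at most $ge^{-u_k^2}$. These terms add up to at most $g\sum_{j\ge0}e^{-4^j}\le g$. If $4C_1u_k^2>\log\Omega_k$, then the $k$-th term is at most $\alpha_k\Delta_k=\ell_k$, and $\ell_k<2\sqrt{C_1}\,g$. By \eqref{ell}, these terms add up to at most $6\sqrt{C_1}\,g$. This proves \eqref{onegap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Suppose that the conclusion fails, so that $B\ne0$.

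\emph{Step 1: reduction to a compact set.} We use the continuity of $G_W$ and countable additivity. They provide $\epsilon\in(0,1/4)$, an integer $n_0$, a matrix $G_0\succ0$ and a set of measure $\beta>0$ on which
\begin{equation}\label{bad}
G_W(\theta)\preceq(1+\epsilon)G_0,\qquad n\tr(BV_n(\theta))\le(1-4\epsilon)b\quad(n\ge n_0),
\end{equation}
where $b=\tr(BG_0^{-1})$. Write $B=\sum_ja_ja_j^{\ts}$ with finitely many $a_j\neq0$. Put
\[
b_j=a_j^{\ts}G_0^{-1}a_j,\qquad v_j=G_0^{-1}a_j/b_j .
\]
Then $\sum_jb_j=b$, $a_j\cdot v_j=1$ and $v_j^{\ts}G_0v_j=1/b_j$.

For each $j$ we use the coordinates $\theta=y+tv_j$, with $y\perp a_j$ and $t=a_j\cdot\theta$. We normalize $dy$ so that $d\theta=dy\,dt$. As $\theta$ ranges over $\Theta$, the coordinate $t$ ranges over an interval of length $D_j$, and $y$ over a set $P_j$ of finite measure.

Choose $\eta>0$ such that $8\eta D_j|P_j|\le\epsilon\beta/2$ for all $j$. By the rate assumption and inner regularity, there are $K$ and a compact set $A\subset\Theta$ with $|A|\ge\beta/2$, on which \eqref{bad} holds and
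\[
\sup_n\Prob_\theta\big(|a_j\cdot(T_n-\theta)|>K\delta_n\big)\le\eta\qquad\text{for all }j .
\]
Set $L=K/\eta$. From now on $n=4^k$ with $k$ large.

\emph{Step 2: one line.} Fix $j$ and $y$, and let $A_y=\{t:y+tv_j\in A\}$. By a \emph{gap} we mean a bounded component of $\R\setminus A_y$. Cover the range of $t$ by consecutive closed cells of length $L\Delta_k$, with total length at most $2D_j$.

Let $I$ be a cell that meets $A_y$, and let $s,s'$ be the smallest and largest points of $A_y\cap I$. Let $f$ be the function of Lemma~\ref{lem:clip} for $U=a_j\cdot T_n$. We apply Proposition~\ref{prop:two} to $f$ in the direction $v_j$. At $\theta\in A$, inequality \eqref{two} with $h=0$ gives
\[
N(\theta)\le\varphi_{j,k}(\theta):=\big((1+\epsilon)\,n\,a_j^{\ts}V_n(\theta)a_j/b_j\big)^{1/2}.
\]
At a point of a gap of length $g$ inside $[s,s']$, we use \eqref{two} with an endpoint of the gap as the base point. This is allowed because $g|v_j|\le L\Delta_k|v_j|\le r$. Since $n\,a_j^{\ts}V_na_j\le b$ on $A$, we get $N\le Ce^{C_1ng^2}$. Here $C$ and $C_1\ge1$ do not depend on $k$, $y$ or $I$.

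By Lemma~\ref{lem:clip} and \eqref{ftc},
\begin{align*}
|A_y\cap I|-4\eta L\Delta_k
&\le\min\Big(L\Delta_k,\ \int_{A_y\cap I}\varphi_{j,k}\,dt+\sum_{\text{gaps in }I}Cg\,e^{C_1ng^2}\Big)\\
&\le\int_{A_y\cap I}\varphi_{j,k}\,dt+C\sum_{\text{gaps in }I}\min\big(\Delta_k,\ g\,e^{C_1ng^2}\big).
\end{align*}
Let $R_{j,k}(y)$ be the quantity of Lemma~\ref{lem:gap} for the gaps of $A_y$. Summing over the cells yields
\begin{equation}\label{line}
|A_y|\le8\eta D_j+\int_{A_y}\varphi_{j,k}\,dt+CR_{j,k}(y).
\end{equation}

\emph{Step 3: all lines and all directions.} The length $g(y,t)$ of the gap containing $t$ is a Borel function, because $A$ is compact. The quantity $R_{j,k}(y)$ is the integral of $\min(\Delta_k/g,e^{C_1ng^2})$ over the gaps, so it is measurable. Put
\[
e_k=\sum_j\int_{P_j}R_{j,k}(y)\,dy .
\]
By Lemma~\ref{lem:gap} and dominated convergence, the $\alpha$-weighted averages of $e_k$ tend to zero. Hence $\liminf_ke_k=0$.

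Integrating \eqref{line} over $P_j$ and using the choice of $\eta$, we find
\[
(1-\epsilon)|A|\le\int_A\varphi_{j,k}\,d\theta+Ce_k .
\]
Multiply by $b_j$ and sum over $j$. On $A$, the Cauchy--Schwarz inequality and \eqref{bad} give
\[
\sum_jb_j\varphi_{j,k}\le\big((1+\epsilon)\,b\,n\tr(BV_n)\big)^{1/2}\le b\sqrt{(1+\epsilon)(1-4\epsilon)} .
\]
Along a subsequence with $e_k\to0$, we conclude that $(1-\epsilon)^2\le(1+\epsilon)(1-4\epsilon)$. This is false for $\epsilon>0$.
\end{proof}

\subsection{Superefficient estimators}
The construction starts from a pilot estimator with Gaussian tails. The following lemma is proved in appendix~\ref{app:reg}.

\begin{lemma}[Pilot estimator]\label{lem:pilot}
In a regular model there are $\psi\in C_c^\infty(\R^m;\R^q)$ and a Lipschitz map $\pi\colon\R^q\to\R^d$ such that $Y_n=\pi\big(\frac1n\sum_i\psi(x_i)\big)$ satisfies
\[
|\nabla Y_n|\le Cn^{-1/2},\qquad\Prob_\theta(|Y_n-\theta|\ge t)\le Ce^{-c_1nt^2}\qquad(\theta\in\Theta,\ t>0)
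\]
for some $c_1>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Choose $\Lambda\ge1$ with $c_1\Lambda^2\ge6$, and let $w_k=\Lambda\ell_k$. Define the open walls
\begin{equation}\label{walls}
Z_k=\{y\in\R^d:\ \dist(y_i,\Delta_k\Z)<2w_k\text{ for some }i\}.
\end{equation}
Since $w_k/\Delta_k=\Lambda\alpha_k$, we have $|Z_k\cap\Theta|\le C\alpha_k$, which is summable. Fix $k_0$ such that $4w_k<\Delta_k$ for $k\ge k_0$. In case (b), require also $\sum_{k\ge k_0}|Z_k\cap\Theta|<\epsilon$. For $k\ge k_0$ put
\[
\Gamma_k=\R^d\setminus Z_k\quad\text{in case (a)},\qquad
\Gamma_k=\R^d\setminus\bigcup_{j=k_0}^kZ_j\quad\text{in case (b)}.
\]
In case (a) we take $S=Y$, which satisfies \eqref{base}.

The sequence $w_k$ decreases by \eqref{ell}. So in both cases $\Gamma_k$ is a locally finite union of closed, possibly degenerate boxes $Q$. Their sides are at most $\Delta_k$, and their mutual $\ell^\infty$-distances are at least $4w_k$. Let $c_Q$ be the center of $Q$, and define
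\[
\chi_Q(y)=\min\Big(1,\Big(2-\frac{\dist_\infty(y,Q)}{w_k}\Big)_+\Big),\qquad
\chi=\sum_Q\chi_Q,\qquad\xi(y)=\sum_Q\chi_Q(y)(c_Q-y).
\]
At most one $\chi_Q$ is nonzero at any point. Thus $0\le\chi\le1$ and $|\xi|\le C\Delta_k$, and the Lipschitz constants of $\chi$ and $\xi$ are at most $1/w_k$ and $C\Delta_k/w_k$.

For $n<4^{k_0}$ let $T_n=S_n$. For $4^k\le n<4^{k+1}$ with $k\ge k_0$, let
\begin{equation}\label{T}
T_n=S_n+\sum_Q\chi_Q(Y_n)(c_Q-S_n)=S_n+\chi(Y_n)(Y_n-S_n)+\xi(Y_n).
\end{equation}
Then
\begin{align*}
|T_n-\theta|&\le|S_n-\theta|+|Y_n-\theta|+C\Delta_k,\\
|\nabla T_n|&\le|\nabla S_n|+Cn^{-1/2}\,\frac{\Delta_k+|Y_n-S_n|}{w_k}\quad\text{a.e.}
\end{align*}
We have $\Delta_k\le2\delta_n$ and $1\le\Delta_k/w_k\le\Omega_k$. So \eqref{base} and Lemma~\ref{lem:pilot} give
\begin{equation}\label{fourth}
\E_\theta|T_n-\theta|^4\le C\delta_n^4,\qquad n^2\,\E_\theta|\nabla T_n|^4\le C\Omega_k^4 .
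\end{equation}

Let $\theta\in\Theta\cap\Gamma_k$, say $\theta\in Q$. On the open set $\{|Y_n-\theta|<w_k\}$ we have $T_n=c_Q$, and so $\nabla T_n=0$. By the Cauchy--Schwarz inequality and \eqref{fourth},
\begin{equation}\label{small}
n\tr V_n[T](\theta)\le C\Omega_k^2\,e^{-c_1nw_k^2/2}\le C\Omega_k^{2-c_1\Lambda^2/2}\le\frac C{\Omega_k}.
\end{equation}
The right side tends to zero, because $\alpha_k\to0$.

In case (a), the Borel--Cantelli lemma shows that almost every $\theta\in\Theta$ lies in $\Gamma_k$ for all large $k$. Also, $T_n$ depends only on $n$ and the running mean of $\psi(x_i)$. This proves (a).

In case (b), let $\Gamma=\bigcap_k\Gamma_k$. Then $|\Theta\setminus\Gamma|<\epsilon$, and \eqref{small} gives the claim on $\Theta\cap\Gamma$. If $\theta\in\Theta\setminus\Gamma$, then some $Z_j$ with $j\ge k_0$ contains a ball of radius $2r'$ about $\theta$. For large $k$, the function $\chi$ vanishes on the ball of radius $r'$, so $T_n=S_n$ on $\{|Y_n-\theta|<r'\}$. Therefore
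\[
n\big|V_n[T](\theta)-V_n[S](\theta)\big|\le C\Omega_k^2\,e^{-c_1nr'^2/2}\to0,
\]
since $\Omega_k\le C\sqrt n$.
\end{proof}

\begin{remark}
The upper limit in Theorem~\ref{thm:main}(1) cannot be replaced by a lower limit when $\omega_n\to\infty$. Indeed, construction (a) and estimate \eqref{small} need only $\alpha_k\to0$. Along a subsequence on which $\alpha_k$ is summable, they give $nV_n\to0$ almost everywhere.
\end{remark}

\subsection{The set where the bound survives}
Beyond the threshold the bound may hold only on a null set, but this set cannot be too thin. For $d=1$ define
\[
\mathcal B(T)=\Big\{\theta\in\Theta:\ \limsup_{n\to\infty}nV_n(\theta)\ge G_W(\theta)^{-1}\Big\}.
\]

\begin{theorem}[Hausdorff dimension]\label{thm:dim}
Consider a regular model with $d=1$, and let $0<\gamma<1/2$. Every estimator $T$ of uniform rate $n^{-\gamma}$ satisfies $\dim_H\mathcal B(T)\ge2\gamma$. Equality holds for an online estimator of this uniform rate.
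\end{theorem}

The proof is given in appendix~\ref{app:reg}.

\subsection{Analytic examples}

\begin{example}[Gaussian and Laplacian distributions]
Let $p(x;\mu,\sigma)=\sigma^{-1}p_0((x-\mu)/\sigma)$, where $p_0$ is the Gaussian or Laplacian density with mean $0$ and variance $1$. Assume $\overline\Theta\subset\R\times(0,\infty)$. Then $\nabla\Phi_\mu=1$, $\nabla\Phi_\sigma=(x-\mu)/\sigma$, and $G_W$ is the identity matrix $\mathrm I$. Condition (R3) holds with $M=C(1+x^2)$ and $M=C(1+|x|)$ respectively, so both models are regular.

Let $S_n$ consist of the sample mean and the sample standard deviation, the latter normalized by $n$. As computed in \cite{NM}, $n\nabla S_n\nabla S_n^{\ts}=\mathrm I$ almost everywhere for $n\ge2$. Moreover $\E_\theta|S_n-\theta|^4=O(n^{-2})$. Hence the constant in Theorem~\ref{thm:main}(1) is attained, and $S$ satisfies \eqref{base}.

Now take $\delta_n=n^{-1/2}\log n\,(\log\log n)^\tau$ for large $n$. Then $\alpha_k$ is of order $k^{-1}(\log k)^{1/2-\tau}$. If $\tau\le3/2$, every estimator of this rate has $\limsup_nn\tr V_n\ge2$ almost everywhere. If $\tau>3/2$, there is one for which $nV_n$ converges at every parameter, to $0$ on a set of nearly full measure and to $\mathrm I$ elsewhere.
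\end{example}

\section{Models without Fisher information}\label{sec:sing}

In this section, we study two models of \cite{LZ} that violate (R1) and (R3). In both, $\Theta$ is a bounded interval.

\subsection{Shifted exponential family}
Let $p(x;\theta)=e^{-(x-\theta)}\mathbf 1_{[\theta,\infty)}(x)$. Here $G_W=1$, and the unbiased estimator $\frac1n\sum_ix_i-1$ has $nV_n=1$. Nevertheless, the value $1$ is never the best almost everywhere bound for the rate classes below. That bound is either $0$ or $\infty$.

\begin{theorem}[Zero--infinity law]\label{thm:exp}
In the shifted exponential family, let $\delta_n>0$ be nonincreasing and tend to zero, with $n\delta_n$ nondecreasing.
\begin{enumerate}
\item If $\sum_n\frac{\log n}{n^2\delta_n}=\infty$, then every estimator that has rate $\delta_n$ at almost every $\theta$ satisfies $\limsup_nnV_n(\theta)=\infty$ for almost every $\theta$.
\item If $\sum_n\frac{\log n}{n^2\delta_n}<\infty$, then some online estimator of uniform rate $\delta_n$ satisfies $nV_n(\theta)\to0$ for almost every $\theta$.
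\end{enumerate}
\end{theorem}

The proof is given in appendix~\ref{app:exp}. For $\delta_n=n^{-1}(\log n)^2(\log\log n)^\tau$, the series converges exactly when $\tau>1$. It also converges for $\delta_n=n^{-1/2}$. So the conclusion of Theorem~\ref{thm:main}(1) fails in this family, even for $\sqrt n$-consistent estimators.

\subsection{ReLU push-forward family}
Let $z$ have a positive density on $\R$ with distribution function $F_0$. Let $p_\theta$ be the law of $(z-\theta)_++\theta=\max(z,\theta)$. Li and Zhao \cite{LZ} computed $G_W(\theta)=F_0(\theta)$. Since $p_\theta$ has an atom, we use smooth estimators, for which $V_n$ is unambiguous.

\begin{theorem}[No threshold]\label{thm:relu}
For every sequence $\delta_n\in(0,1]$ there are $C^\infty$ estimators $T_n$ such that
\[
\Prob_\theta(|T_n-\theta|>\delta_n)\le(1-F_0(\theta))^n\qquad\text{for all }\theta\text{ and }n,
\]
while for almost every $\theta$ and all sufficiently large $n$,
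\[
V_n(\theta)\le Cn^4(1-F_0(\theta))^n .
\]
\end{theorem}

\begin{proof}
Let $w_n=\delta_n/(4n^2)$. Mollify the step function $y\mapsto\delta_n(\lfloor y/\delta_n\rfloor+\frac12)$ with a smooth even kernel supported in $[-w_n,w_n]$, obtained by rescaling a fixed one. The result $\rho_n$ satisfies $|\rho_n(y)-y|\le\delta_n/2+w_n$ and $|\rho_n'|\le Cn^2$. Also $\rho_n'(y)=0$ when $\dist(y,\delta_n\Z)>w_n$. Define
\[
Y_n=-\frac1{\beta_n}\log\sum_{i=1}^ne^{-\beta_nx_i},\qquad\beta_n=\frac{1+\log n}{w_n},\qquad T_n=\rho_n(Y_n).
\]
Then $|Y_n-\min_ix_i|\le w_n$ and $|\nabla Y_n|\le1$.

The event $\{\min_ix_i=\theta\}$ has probability $1-(1-F_0(\theta))^n$. On this event, $|T_n-\theta|\le\delta_n/2+2w_n\le\delta_n$. If in addition $\dist(\theta,\delta_n\Z)>2w_n$, then $\nabla T_n=0$ on this event, and the bound on $V_n$ follows. The remaining $\theta\in\Theta$ form a set of measure $O(n^{-2})$, so the Borel--Cantelli lemma completes the proof.
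\end{proof}

\section{Discussions}

For regular models, the inverse WIM is an almost everywhere efficiency bound for biased estimators, up to the threshold \eqref{series} and no further. The threshold itself does not involve $G_W$. It comes from the likelihood ratio in \eqref{two}, which controls how quickly the Wasserstein covariance can vary with $\theta$. Section~\ref{sec:sing} shows that a finite WIM alone does not provide this control. In those models, an efficiency statement based on the WIM has to restrict the estimator by more than its convergence rate.

Several questions remain. We do not know whether (R3) can be weakened to differentiability in quadratic mean without moving the threshold. Theorem~\ref{thm:dim} is proved only for one parameter, and we expect the dimension $d-1+2\gamma$ in general. It would also be useful to find the thresholds for generative models with several layers.

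\appendix

\section{Proofs in section~\ref{sec:reg}}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Fix $\theta\in\overline\Theta$ and a unit vector $v$. By truncating $\Phi_v$, cutting it off and mollifying, we see that $\nabla\Phi_v$ is an $L^2(p_\theta)$ limit of gradients of $C_c^\infty$ functions. Since $\E_\theta|\nabla\Phi_v|^2>0$, condition (R2) provides $f\in C_c^\infty$ with $\partial_v\E_\theta f\ne0$.

By compactness in $(\theta,v)$, finitely many such functions form a vector $\psi$ for which $\Psi(\theta)=\E_\theta\psi$ has an injective differential on $\overline\Theta$. As $\Psi$ is $C^1$, there is $r'>0$ such that $|\Psi(\theta)-\Psi(\theta')|\ge c|\theta-\theta'|$ for $\theta,\theta'\in\overline\Theta$ with $|\theta-\theta'|\le r'$.

The pairs with $|\theta-\theta'|\ge r'$ form a compact set, and by (R1) each of them is separated by some $C_c^\infty$ function. After adding finitely many components to $\psi$, the map $\Psi$ therefore has a Lipschitz inverse on $\Psi(\overline\Theta)$. Let $\pi$ be a Lipschitz extension of this inverse to $\R^q$.

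The map $x\mapsto\frac1n\sum_i\psi(x_i)$ has Lipschitz constant at most $Cn^{-1/2}$, which gives the gradient bound. Finally $|Y_n-\theta|\le C|\frac1n\sum_i\psi(x_i)-\Psi(\theta)|$, so Hoeffding's inequality gives the tail bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Take the admissible rate $\delta_n=e\,n^{-\gamma}$.

For the estimator of Theorem~\ref{thm:main}(2a), estimate \eqref{small} shows that every point of $\mathcal B(T)$ lies in infinitely many $Z_k$. The set $Z_k\cap\Theta$ is covered by $O(4^{\gamma k})$ intervals of length $O(\sqrt k\,2^{-k})$. The series $\sum_k4^{\gamma k}(\sqrt k\,2^{-k})^s$ converges for $s>2\gamma$. Hence $\dim_H\mathcal B(T)\le2\gamma$.

Now let $T$ be any estimator of uniform rate $\delta_n$. We first prove a claim.

\emph{For each $\epsilon\in(0,1)$ there are $L,c>0$ such that, for all large $n$, every closed interval $I\subset\Theta$ of length $L\delta_n$ contains a closed interval of length $cn^{-1/2}$ on which $nV_nG_W>1-\epsilon$.}

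Choose $c>0$ and $\eta\in(0,1/4)$ with $(1-\epsilon/2)e^{C_0c^2}<(1-4\eta)^2$. Choose $K$ such that $\Prob_\theta(|T_n-\theta|>K\delta_n)\le\eta$ for all $n$ and $\theta$, and let $L=K/\eta$.

Suppose that the claim fails for $I=[s,s']$ and a large $n$. Then each point of $I$ is within $cn^{-1/2}$ of a point where $nV_nG_W\le1-\epsilon$. Let $f$ be the clipping of $T_n$ to $I$. By \eqref{two} with $v=1$ and the uniform continuity of $G_W$, we have $N^2\le(1-\epsilon/2)e^{C_0c^2}$ on $I$. So \eqref{ftc} gives $\E_{s'}f-\E_sf<(1-4\eta)|I|$. This contradicts Lemma~\ref{lem:clip} and proves the claim.

We now build a Cantor set, starting from a closed interval in $\Theta$ of length $\lambda_0$. Suppose that the intervals of generation $j-1$ have length $\lambda_{j-1}$. Let $L_j,c_j$ be the constants of the claim for $\epsilon=1/(j+1)$, and let $n_j>n_{j-1}$ be large. Inside each interval of generation $j-1$, select
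\[
m_j=\lfloor\lambda_{j-1}/(2d_j)\rfloor
\]
cells of length $d_j=L_j\delta_{n_j}$, at mutual distance at least $d_j$. In each cell keep one interval of length $\lambda_j=c_jn_j^{-1/2}$ given by the claim. The resulting Cantor set is contained in $\mathcal B(T)$.

We use the following standard estimate \cite[Example 4.6]{Falconer}. Suppose that each interval of generation $j-1$ contains $m_j\ge2$ intervals of generation $j$, separated by gaps of at least $d_j$, where $d_j$ is decreasing. Then the Cantor set has dimension at least
\[
\liminf_{j\to\infty}\frac{\log(m_1\cdots m_{j-1})}{-\log(m_jd_j)} .
\]
We choose $n_j$ so large that $d_j$ decreases, $m_j\ge\max(2,n_j^{\gamma-1/j})$ and $\lambda_j/4\ge n_j^{-1/2-1/j}$. Since $m_jd_j\ge\lambda_{j-1}/4$, the lower limit is at least $2\gamma$.
\end{proof}

\section{Proofs in section~\ref{sec:sing}}\label{app:exp}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
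In this proof let $\Delta_k=\delta_{4^k}$ and $\ell_k=k4^{-k}/8$ for $k\ge1$, so that $\ell_{k+1}\le\ell_k/2$. For $4^k\le n<4^{k+1}$ we have $\Delta_k/4\le\delta_n\le\Delta_k$. So the series in the theorem diverges if and only if $\sum_k\ell_k/\Delta_k=\infty$.

\emph{Proof of (2).} Use the walls \eqref{walls} with $w_k=5k4^{-k}$. Define $T_n$ by \eqref{T}, as in case (a), with $S_n=Y_n=\min_ix_i$. Thus $T_n=Y_n+\xi(Y_n)$, which is online.

We have $\Prob_\theta(|Y_n-\theta|\ge t)=e^{-nt}$, $|\xi|\le C\Delta_k$ and $n\delta_n\ge\delta_1$. So $T$ has uniform rate $\delta_n$. Moreover $|\nabla T_n|\le C\Delta_k/w_k\le C4^k$, and for $\theta\notin Z_k$ the gradient vanishes on $\{|Y_n-\theta|<w_k\}$. For such $\theta$,
\[
nV_n(\theta)\le C\,64^ke^{-nw_k}\le C\,64^ke^{-5k}\to0 .
\]
Since $\sum_kw_k/\Delta_k<\infty$, almost every $\theta\in\Theta$ lies in only finitely many $Z_k$.

\emph{Proof of (1).} We need two estimates for a bounded locally Lipschitz $f$ on $\R^n$. First, for $t_0\le t$ the likelihood ratio of the sample under $t$ against $t_0$ is at most $e^{n(t-t_0)}$. Therefore
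\begin{equation}\label{exp1}
\E_t|\nabla f|^2\le e^{n(t-t_0)}\,\E_{t_0}|\nabla f|^2 .
\end{equation}
Second, suppose that $\E_t|\nabla f|^2<\infty$ and that $f$ takes values in an interval of length $R$. Then for $0<b\le1$,
\begin{equation}\label{exp2}
\Big|\E_t\sum_i\partial_if\Big|\le\big(nb\,\E_t|\nabla f|^2\big)^{1/2}+R\,(2n/b)^{1/2}.
\end{equation}
To see this, write $x_i=t+z_i$ with standard exponential $z_i$, and let $u(z)=\min(z/b,1)$. The function $1-u$ lies in $[0,1]$ and vanishes beyond $b$. So the Cauchy--Schwarz inequality bounds $|\E_t\sum_i(1-u(z_i))\partial_if|$ by the first term of \eqref{exp2}. Since $u(0)=0$, integration by parts gives
\[
\E_t\sum_iu(z_i)\,\partial_if=\E_t\Big[f\sum_i\kappa(z_i)\Big],\qquad\kappa=u-u' .
\]
Here $\E\kappa(z_i)=0$ and $\E\kappa(z_i)^2\le1+1/b\le2/b$. This yields the second term.

Now suppose that $\limsup_nnV_n<\infty$ on a set of positive measure. Then there are $M_0$, $n_0$ and a set of measure $\beta>0$ on which $nV_n\le M_0$ for $n\ge n_0$. Let $D=|\Theta|$ and $\eta=\beta/(40D)$. Choose $K$ and a compact subset $A$ of this set, with $|A|\ge\beta/2$, on which $\sup_n\Prob_\theta(|T_n-\theta|>K\delta_n)\le\eta$. Let $L=K/\eta$, and let $\nu_k$ be the number of gaps of $A$ longer than $\ell_k$.

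Let $\mathcal K$ be the set of $k$ with $\Delta_k\le4^{-3k/4}$. The other indices contribute a finite amount to $\sum_k\ell_k/\Delta_k$, so
\begin{equation}\label{exp3}
\sum_{k\in\mathcal K}\ell_k/\Delta_k=\infty .
\end{equation}
Take a large $k\in\mathcal K$ and $n=4^k$. Cover $\Theta$ by consecutive closed cells of length $L\Delta_k$, with total length at most $2D$.

Consider a cell $I$ that meets $A$ and contains no gap longer than $\ell_k$. Let $s,s'$ be the extreme points of $A\cap I$, and let $f$ be the clipping of $T_n$ to $[s,s']$. Each $t\in[s,s']$ satisfies $0\le t-t_0\le\ell_k$ for some $t_0\in A$. Since $e^{n\ell_k}\le n^{1/8}$, inequality \eqref{exp1} gives $\E_t|\nabla f|^2\le M_0n^{-7/8}$. We apply \eqref{exp2} with $b=n^{-1/4}$ and $R=L\Delta_k\le Ln^{-3/4}$:
\[
\Big|\E_t\sum_i\partial_if\Big|\le\sqrt{M_0}\,n^{-1/16}+\sqrt2\,L\,n^{-1/8}\le\eta .
\]
By Fubini's theorem, $\E_{s'}f-\E_sf=\int_s^{s'}\E_t\sum_i\partial_if\,dt\le\eta L\Delta_k$. Lemma~\ref{lem:clip} then gives $|A\cap I|\le5\eta L\Delta_k$.

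At most $\nu_k$ cells contain a gap longer than $\ell_k$. Summing over all cells, we get
\[
\beta/2\le|A|\le10\eta D+\nu_kL\Delta_k=\beta/4+\nu_kL\Delta_k .
\]
Thus $\nu_k\ge\beta/(4L\Delta_k)$ for all large $k\in\mathcal K$, and \eqref{exp3} forces $\sum_k\ell_k\nu_k=\infty$. On the other hand, if $g_i$ are the lengths of the gaps of $A$, then
\[
\sum_k\ell_k\nu_k=\sum_i\sum_{k:\,\ell_k<g_i}\ell_k\le2\sum_ig_i\le2D .
\]
This contradiction proves (1).
\end{proof}

\end{document}
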